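\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Oe}{\mathcal{O}_{\varepsilon}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Effective Dimension for Learning Multi-Index Models\\ with the Mean-Field Langevin Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

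\begin{document}
\maketitle

\begin{abstract}
We study how the input covariance determines the cost of learning a multi-index model with a two-layer network. Mousavi-Hosseini, Wu and Erdogdu showed that the mean-field Langevin algorithm succeeds on subGaussian data with $\tilde\cO(\deff)$ samples and $de^{\tilde\cO(\deff)}$ neurons and iterations, where $\deff$ is the total input variance divided by the variance in the target directions. We replace $\deff$ by the quantities $d_q=\sum_i(1\wedge\lambda_i/\tau)^q$, where $\lambda_i$ are the covariance eigenvalues and $\tau$ is the level below which they carry little signal. At any fixed accuracy, the unmodified algorithm needs $\cO(d_1)$ samples and constant width. After a polynomial-time spectral filter it needs only $\cO(d_2)$ samples, and its iteration count is exponential only in the number of eigenvalues of order at least $\tau$. Both results require just a finite second moment of the input and allow misspecified labels. The dimension $d_2$ is optimal: on every Gaussian instance, with any covariance and any Lipschitz link, the filtered algorithm matches every orthogonally equivariant learner up to error $\eps$ and a factor $\mathrm{poly}(1/\eps)$ in sample size. For spiked and power-law covariances, this gives the optimal sample complexity in polynomial time whenever $\deff$ is polynomially smaller than $d$.
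\end{abstract}

\section{Introduction}

Feature learning allows a neural network to find the few directions of its input on which the label depends. The standard test case is the multi-index model $y=g(Ux)+\xi$, with $U\in\R^{k\times d}$ and $k\ll d$. For isotropic Gaussian inputs, the sample size needed by known efficient methods is a power of $d$ determined by the link function \cite{BGJ21,DPLB24,DLB25}, while about $d$ samples suffice if computation is free. Anisotropy can lower both costs when the target is aligned with directions of high variance \cite{GMMM20,BESWW23,MWSE23}.

Mousavi-Hosseini, Wu and Erdogdu \cite{MWE25} proved a guarantee of this kind for arbitrary Lipschitz links and subGaussian inputs with arbitrary covariance $\Sigma$. Normalize $\|U\|_F=1$, and put $r_x^2=\E\|Ux\|^2$ and $\deff=\tr(\Sigma)/r_x^2$. By their Theorem 3 and Corollary 4, the mean-field Langevin algorithm (MFLA) reaches vanishing excess risk with
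\begin{equation}\label{eq:old}
n=\tilde\cO(\deff)\ \text{samples},\qquad m=de^{\tilde\cO(\deff)}\ \text{neurons},\qquad l=de^{\tilde\cO(\deff)}\ \text{iterations}.
\end{equation}
To our knowledge, neither the sample size nor the exponent in the iteration count has been improved at this level of generality. Two gaps remain.
\begin{itemize}
\item \textbf{Sample complexity under anisotropy.} The quantity $\deff$ is correct for isotropic inputs, but it comes with no lower bound for other spectra. One irrelevant direction of large variance can make it arbitrarily larger than $d$.
\item \textbf{Computational complexity.} The same quantity appears in the exponent of the running time. A reduction from $d$ to $\deff=d^{0.9}$, for example, still leaves $\exp(d^{0.9})$ iterations.
\end{itemize}

\subsection{Our Contributions}

Our first question concerns the algorithm of \cite{MWE25} as it stands.
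\begin{center}\emph{Does MFLA need $\deff$ samples and $e^{\deff}$ iterations?}\end{center}
It does not. Theorem~\ref{thm:plain} gives a sample size linear in a dimension $d_1\lesssim d\wedge\deff$, with no logarithmic factor, at constant width. The iteration count is governed by a log-determinant and has no explicit dependence on $d$. SubGaussianity is not needed, and the model may be misspecified. The second question is whether $d_1$ can be improved in turn.
\begin{center}\emph{Which dimension gives the optimal sample complexity,\\ and must the running time be exponential in it?}\end{center}
The answer is a smaller dimension $d_2$, built from the \emph{squared} eigenvalues. Theorem~\ref{thm:filter} attains it for every input law with a finite second moment, by running MFLA on features computed from unlabeled inputs. The number of labels and the exponent of the running time are governed by a third, still smaller dimension. Theorem~\ref{thm:lower} gives a matching lower bound on the sample size for every Gaussian instance.

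As an illustration, take the power-law model of \cite{MWE25} with both exponents equal to $0.55$. There \eqref{eq:old} asks for $d^{0.9}$ samples and $\exp(d^{0.9})$ iterations. Theorem~\ref{thm:filter} needs $\cO(1)$ samples and $\cO(d)$ time at any fixed accuracy.

\subsection{Related Works}

\paragraph{Mean-field Langevin dynamics.} Convergence under a log-Sobolev inequality (LSI) was proved in \cite{NWS22,Chi22}, and was applied to sparse parities in \cite{SWON23,NOSW24}. Later work removed the LSI constant from the particle approximation error \cite{Nit24,CNZ24,NLKSS25}, so it is already understood that exponential width is unnecessary for optimization. Those results do not change the effective dimension. Shang et al.\ \cite{SWLS26} obtain fast rates, linear in $d$, for Gaussian index models whose link matches the activation. We treat the finite network as a Langevin sampler, in the spirit of \cite{RRT17}, and use the convergence bound of \cite{VW19}. Our log-determinant comes from a Gaussian comparison familiar in Bayesian prediction \cite{SKF08}.

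\paragraph{Effective dimensions.} The dimension $d_1$ is equivalent to the degrees of freedom of ridge regression \cite{CD07}, and is close to the margin-adapted dimension of \cite{SST13}. Squared eigenvalues are known to matter in linear problems. Yata and Aoshima \cite{YA10,YA13} introduced the singular value decomposition of a cross-data matrix for principal component analysis in spiked models. Negative ridge penalties and inflated interpolators can also outperform ordinary ridge regression \cite{TB23,Fre25}. We use the matrix of Yata and Aoshima, but with no eigengap, no moment beyond the second, and a nonlinear target.

Three further ideas are borrowed. Representing a predictor by bounded coefficients on sampled inputs comes from learning with similarity functions \cite{BBS08}. Randomized filtering comes from robust statistics \cite{DK23}. The use of Grothendieck's theorem to find a well-behaved submatrix follows \cite{LLV17}. Lower bounds based on rotation invariance appear in \cite{Ng04,WKJA24}.

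\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma_i(\cdot)$ for the $i$th largest singular value, and $C,c$ for positive absolute constants. Throughout, $k\ge1$, $K\ge1$ and $\eps,\delta\in(0,1/2]$. The symbol $\Oe(a)$ denotes a quantity bounded by $(K/\eps)^{c_k}a$, where $c_k$ depends only on $k$.

\section{Preliminaries: Model and Algorithm}

\paragraph{Statistical model.} We observe i.i.d.\ copies of $(x,y)\in\R^d\times\R$. The risk of a predictor is $J(f)=\E\rho(y-f(x))$, where $\rho\ge0$ is convex and $C^2$, with $|\rho'|\vee\rho''\le1$. Our general upper bounds need only the following condition, which is always in force.

\begin{assumption}\label{as:mom}
$\E\|x\|^2<\infty$ and $\E|y|<\infty$.
\end{assumption}

Write $\Sigma=\E xx^\top=\sum_i\lambda_i\theta_i\theta_i^\top$ with $\lambda_1\ge\dots\ge\lambda_d$. Let $P_{\ge t}$ be the projection onto the eigenvectors with $\lambda_i\ge t$, and define $P_{>t},P_{\le t},P_{<t}$ likewise. The well-specified case is the following.

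\begin{assumption}\label{as:model}
$y=g(Ux)+\xi$, where $U\in\R^{k\times d}$, $\|U\|_F=1$, $r_x>0$, and $\xi$ is independent of $x$. The link $g$ is $L$-Lipschitz, with $Lr_x\le K$ and $|g(0)|\le K$.
\end{assumption}

\paragraph{Network and training.} We use the network and algorithm of \cite{MWE25}. The activation $\phi$ equals $\frac12\ln(1+e^{2z})$ for $z\le\iota/2$, where $\iota\ge8$. It is extended to a nondecreasing $C^2$ function that is constant on $[\iota,\infty)$ and satisfies $\phi\le\iota$, $\phi'\le1$ and $|\phi''|\le2$. Given a scale $\tau>0$, let $\tilde x=(x,\sqrt\tau)$ and
\[
\hat y(x;W)=\frac1m\sum_{j=1}^m\big[\phi(\ip{\omega_{j1}}{\tilde x})-\phi(\ip{\omega_{j2}}{\tilde x})\big],\qquad w_j=(\omega_{j1},\omega_{j2})\in\R^{2d+2}.
\]
In particular $|\hat y|\le\iota$. We call the $2m$ vectors $\omega_{j1},\omega_{j2}$ the blocks of $W$. With
$\hat J_\lambda(W)=\frac1n\sum_{i}\rho(y^{(i)}-\hat y(x^{(i)};W))+\frac{\lambda}{2m}\|W\|_F^2$, MFLA is the iteration
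\begin{equation}\label{eq:mfla}
w_j^{l+1}=w_j^l-m\eta\nabla_{w_j}\hat J_\lambda(W^l)+\sqrt{2\eta/\beta}\,\zeta_j^l,
\end{equation}
where the $\zeta_j^l$ are independent standard Gaussian vectors.

\section{Learning Multi-Index Models with the Unmodified Algorithm}\label{sec:plain}

\begin{definition}[Spectral dimensions]
For $\tau>0$ and $q\in\{1,2\}$, let
\[
d_q(\tau)=\sum_i\Big(1\wedge\frac{\lambda_i}{\tau}\Big)^q,\qquad d_\infty(\tau)=\#\{i:\lambda_i\ge\tau\},\qquad \Lambda(\tau)=\ln\det(I+\Sigma/\tau).
\]
\end{definition}

At every $\tau$ we have $d_\infty\le d_2\le d_1\le d\wedge2\Lambda$ and $d_1\vee\Lambda\le\tr(\Sigma)/\tau$. We compare the trained network with the following class.

\begin{definition}[Comparison class]
$\cG_\tau$ consists of the functions $x\mapsto h(Vx)$, where $h:\R^k\to\R$ is $1$-Lipschitz, $|h(0)|\le K$, $\tau\|V\|_F^2\le K^2$ and $\E\|Vx\|^2\le K^2$.
\end{definition}

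\subsection{Sample, Width and Iteration Bounds}

\begin{theorem}\label{thm:plain}
Let $\tau>0$ and $\Lambda\ge\Lambda(\tau)$. There are parameters $\iota,\tau/\lambda=\Oe(1)$ and $\beta=\Oe(1+\Lambda)$, and
\[
n_0=\Oe\big(d_1(\tau)+\ln(1/\delta)\big),\qquad m=\Oe(1),
\]
with the following property. For each $n\ge n_0$ there are a step size $\eta$ and an integer $l_0\le(n/\delta)^3e^{\Oe(1+\Lambda)}$ such that, with probability at least $1-\delta$ over the sample,
\[
\E_{W^l}J(\hat y(\cdot;W^l))\le\inf_{f\in\cG_\tau}J(f)+\eps\qquad\text{for all }l\ge l_0.
\]
The initialization may be any $W^0$ independent of the sample with $\tau\E\|w_j^0\|^2\le K^2$ for all $j$.
\end{theorem}

Under Assumption~\ref{as:model}, the natural scale is
\begin{equation}\label{eq:tau}
\tau_\eps=\max\Big\{\tau:\ \sum_{\lambda_i<\tau}\lambda_i\|U\theta_i\|^2\le\eps^2r_x^2\Big\}.
\end{equation}

\begin{corollary}\label{cor:plain}
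Under Assumption~\ref{as:model},
\[
\inf_{f\in\cG_{\tau_\eps}}J(f)\le\E\rho(\xi)+K\eps\qquad\text{and}\qquad d_1(\tau_\eps)\vee\Lambda(\tau_\eps)\le\deff/\eps^2 .
\]
Hence MFLA reaches excess risk $(K+1)\eps$ from $\Oe(d_1(\tau_\eps)+\ln(1/\delta))$ samples, which is at most $\Oe(d\wedge\deff+\ln(1/\delta))$.
\end{corollary}

\noindent\textbf{Remark.} In \cite{MWE25} the link is Lipschitz only on a ball that contains $Ux$ with probability at least $1-1/n$. Since Theorem~\ref{thm:plain} allows misspecification, this costs an additional $\cO(n^{-1/2})$; see Appendix~\ref{app:final}. Taking $\eps=1/\ln n$ and $\delta=n^{-q}$ therefore recovers \eqref{eq:old} under the assumptions of that paper, with polylogarithmic width and without the factor $d$.

\section{Optimal Sample Complexity via Spectral Filtering}\label{sec:filter}

The low-variance part of an input contributes $\sum_{\lambda_i<\tau}\lambda_i$ to $\E\|x\|^2$. Its contribution to the inner product of two \emph{independent} inputs has second moment only $\sum_{\lambda_i<\tau}\lambda_i^2$. This suggests building features from such inner products.

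Let $X\in\R^{N\times d}$ and $X'\in\R^{N'\times d}$ have independent unlabeled inputs $x_i$ and $x'_b$ as rows, and set
\[
G=X'X^\top/\sqrt{NN'}.
\]
One would like to keep the leading singular vectors of $G$. For general input laws there are too many of them. If $x$ is uniform on the signed coordinate vectors and $N,N'\asymp d$, then order $d$ singular values exceed any fixed multiple of $\|\Sigma\|$. We remove such spurious singular values by the following procedure.

\medskip\noindent\textbf{Filter$(s,p)$.} While the current matrix has $r>p$ singular values larger than $s$, do the following. Let the columns of $A\in\R^{N'\times r}$ and $B\in\R^{N\times r}$ be the corresponding left and right singular vectors. Choose one index, namely row $b$ with probability $\|A^\top e_b\|^2/(2r)$ or column $i$ with probability $\|B^\top e_i\|^2/(2r)$. Set that row or column to zero.

\medskip\noindent\textbf{Filtered MFLA.} The parameters are $s_1>s_0>0$, an integer $p\ge1$ and a radius $\varrho$.
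\begin{enumerate}
\item Apply Filter$(s_1,0)$ and then Filter$(s_0,p)$ to $G$. Call the result $\bar G$.
\item Let $B\in\R^{N\times p}$ hold the right singular vectors of $\bar G$ with singular value above $s_0$, padded with zero columns. Put $T=B^\top X/\sqrt N$ and $\Phi(x)=Tx\cdot\mathbf 1\{\|Tx\|\le\varrho\}$.
\item Run \eqref{eq:mfla} from $W^0=0$ on $n$ fresh pairs $(\Phi(x^{(i)}),y^{(i)})$. Return $\hat f_l=\hat y(\Phi(\cdot);W^l)$.
\end{enumerate}
Each filtering step removes a new row or column. The preprocessing therefore consists of matrix products and at most $N+N'+2$ singular value decompositions of an $N'\times N$ matrix.

\subsection{Statistical and Computational Complexity of Filtered MFLA}

The following is our main upper bound.

\begin{theorem}\label{thm:filter}
There is $C_\eps=\Oe(1)$ such that the following holds. Let $\tau>0$ and $p=1+2d_\infty(\tau/C_\eps)$. Filtered MFLA can be tuned so that
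\[
N+N'=\Oe\big(d_2(\tau)+\ln\tfrac1\delta\big),\quad n=\Oe\big(p+\ln\tfrac1\delta\big),\quad m=\Oe(1),\quad l\le\delta^{-4}\Big(2+\frac{\|\Sigma\|}{\tau}\Big)^{\Oe(p)},
\]
and, with probability at least $1-\delta$ over the samples and the filter,
\[
\E_{W^l}J(\hat f_l)\le\inf_{f\in\cG_\tau}J(f)+\eps .
\]
The tuning depends only on $k,K,\eps,\delta,\tau$ and the eigenvalues of $\Sigma$.
\end{theorem}

Since $p\le1+2C_\eps^2d_2(\tau)$, the total sample size is $\Oe(d_2(\tau)+\ln(1/\delta))$. Under Assumption~\ref{as:model}, the choice $\tau=\tau_\eps$ again gives excess risk $(K+1)\eps$. Table~\ref{tab} summarizes the comparison.

\begin{table}[h]\centering\small
\begin{tabular}{lcccc}\toprule
Result & Input & Samples & Neurons & Iterations\\\midrule
MFLA \cite{MWE25} & subGaussian & $\tilde\cO(\deff)$ & $de^{\tilde\cO(\deff)}$ & $de^{\tilde\cO(\deff)}$\\
MFLA, Theorem~\ref{thm:plain} & second moment & $\cO(d_1)$ & $\cO(1)$ & $e^{\cO(\Lambda)}$\\
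Filtered MFLA, Theorem~\ref{thm:filter} & second moment & $\cO(d_2)$ & $\cO(1)$ & $(2+\|\Sigma\|/\tau)^{\cO(p)}$\\\bottomrule
\end{tabular}
\caption{Guarantees for fixed $k,K,\eps,\delta$, with the spectral dimensions evaluated at $\tau=\tau_\eps$.}\label{tab}
\end{table}

\subsection{A Matching Lower Bound on Every Gaussian Instance}

Call a possibly randomized learner \emph{equivariant} if the law of its prediction is unchanged when one orthogonal map is applied to all training inputs and to the test input. Both algorithms above are equivariant when started from zero. An equivariant learner may be tailored to the spectrum, the link, the noise and the coordinates of $U$ in the eigenbasis. It only lacks the orientation of that basis. Let
\[
J^*_\tau=\inf_f\E\rho\big(y-f(P_{>\tau}x)\big)
\]
be the best risk attainable from the principal components above $\tau$, where $f$ ranges over measurable functions.

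\begin{theorem}\label{thm:lower}
Suppose $x\sim\mathcal N(0,\Sigma)$ and Assumption~\ref{as:model} holds. For every $\tau>0$, every equivariant learner $\hat f$ that uses $n\ge1$ samples satisfies
\[
\E J(\hat f)\ge J_\tau^*-CKk^{1/4}\big(n/d_2(\tau)\big)^{1/8}.
\]
\end{theorem}

Any learner becomes equivariant if its inputs are first multiplied by a Haar orthogonal matrix. The bound therefore holds for an arbitrary learner on average over rotations of the instance. Together, Theorems~\ref{thm:filter} and~\ref{thm:lower} give optimality on each instance.

\begin{corollary}\label{cor:opt}
In the setting of Theorem~\ref{thm:lower}, suppose that $a\mapsto\E\rho(\xi-a)$ is minimized at $0$. For every $n_*\ge1$, filtered MFLA with $\Oe(n_*+\ln(1/\delta))$ samples in total satisfies, with probability at least $1-\delta$,
\[
\E_{W^l}J(\hat f_l)\le\inf\big\{\E J(\hat f):\ \hat f\text{ equivariant, using }n_*\text{ samples}\big\}+\eps .
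\]
The tuning depends only on $n_*,k,K,\eps,\delta$ and the eigenvalues of $\Sigma$.
\end{corollary}

The condition on $\xi$ says that $g(Ux)$ is a Bayes predictor. It holds when $\rho$ is even and $\xi$ is symmetric.

\subsection{Spiked and Power-Law Covariances}

We return to the two models of \cite[Section 3.2]{MWE25}. The \emph{spiked} model has
\[
\Sigma=\frac{I+a\theta\theta^\top}{1+a},\qquad \|\theta\|=1,\qquad a\asymp d^{\gamma_2},\qquad\|U\theta\|\asymp d^{-\gamma_1},
\]
with $\gamma_2\in[0,1]$ and $\gamma_1\in[0,1/2]$. The \emph{power-law} model has $\lambda_i/\lambda_1\asymp i^{-\alpha}$ and $\|U\theta_i\|^2/\|U\theta_1\|^2\asymp i^{-\gamma}$, with $\alpha,\gamma>0$. In these models $\deff$ is polynomially smaller than $d$ exactly when $\gamma_2>2\gamma_1$ and $\alpha+\gamma>1$, respectively. Write $H_a=\sum_{i\le d}i^{-a}$, which has order $d^{(1-a)\vee0}$ for $a\neq1$.

\begin{corollary}\label{cor:ex}
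Suppose Assumption~\ref{as:model} holds. Fix $k,K,\eps,\delta$ and the exponents, and let $d\to\infty$. The dimensions have the following orders.
\begin{center}
\begin{tabular}{lccc}\toprule
 & $\deff$ & $d_1(\tau_\eps)$ and $\Lambda(\tau_\eps)$ & $d_2(\tau_\eps)$\\\midrule
Spiked, $\gamma_2>2\gamma_1$ & $d^{1-\gamma_2+2\gamma_1}$ & $d^{1-\gamma_2}$ & $d^{(1-2\gamma_2)\vee0}$\\
Power law, $\alpha+\gamma>1$ & $H_\alpha H_\gamma$ & $H_\alpha$ & $H_{2\alpha}$\\\bottomrule
\end{tabular}
\end{center}
In both regimes, filtered MFLA reaches excess risk $(K+1)\eps$ in polynomial time, with $\cO(d_2(\tau_\eps))$ unlabeled inputs and $\cO(1)$ labels, neurons and iterations.

For Gaussian inputs, no equivariant learner with $o(d_2(\tau_\eps))$ samples improves on the best constant predictor by more than $o(1)$. In the opposite regimes, $\gamma_2<2\gamma_1$ and $\alpha+\gamma<1$, the same is true with $o(d)$ samples.
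\end{corollary}

The gain can be large even without the filter. For $\alpha>1$ and $\gamma<1$, the bound \eqref{eq:old} gives $\tilde\cO(d^{1-\gamma})$ samples and $\exp(\tilde\cO(d^{1-\gamma}))$ iterations. Theorem~\ref{thm:plain} gives $\cO(1)$ for both.

\section{Conclusion}

The effective dimension of \cite{MWE25} can be replaced by three smaller quantities. The dimension $d_1$ bounds the sample size of MFLA, $d_2$ gives the optimal sample size, and $d_\infty$ controls the labels and the computation after filtering. We close with the limitations of these results.
\begin{itemize}
\item The sample bounds are polynomial in $1/\eps$, with an exponent that depends on $k$ and has not been optimized. Optimality refers to the dependence on the instance at a fixed accuracy.
\item The lower bound is for Gaussian inputs. We do not know whether some tuning of the unmodified algorithm attains $d_2$.
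\item For isotropic inputs $p\asymp d$, and the running time remains exponential. Statistical query lower bounds \cite{DPLB24} suggest that polynomial time is impossible there with $\cO(d)$ samples.
\end{itemize}

\appendix
\section{Proofs of Section~\ref{sec:plain}}

The substitution $x\mapsto x/\sqrt\tau$, $w\mapsto\sqrt\tau w$ turns MFLA with parameters $(\lambda,\eta,\beta)$ into MFLA with $(\lambda/\tau,\eta\tau,\beta)$. We may therefore take $\tau=1$ when proving the theorems, and we write $d_1=d_1(1)$. We prove the upper bounds with error $\cO(\eps)$ and failure probability $\cO(\delta)$, where the constants are absolute. Rescaling $\eps$ and $\delta$ gives the stated forms.

The proof of Theorem~\ref{thm:plain} has three steps.
\begin{enumerate}
\item Section~\ref{app:approx} approximates the link uniformly on all of $\R^k$. This removes the need for tail assumptions.
\item Section~\ref{app:gen} bounds the risk of the Gibbs measure of the finite network. Under this measure, the directions of low variance have little effect on the prediction.
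\item Section~\ref{app:conv} shows that MFLA approaches the Gibbs measure in the directions that affect a prediction.
\end{enumerate}
Write $\cL(f)=J(f)-J(0)$ and $\cL(W)=\cL(\hat y(\cdot;W))$, and let $\hat\cL$ be the empirical version. For a network, both are averages of variables in $[-\iota,\iota]$.

\subsection{Concentration Bounds}

Let $\epsilon_i$ be independent random signs. Symmetrization and contraction give, for $1$-Lipschitz $\psi$ and bounded $\mathcal V\subset\R^d$,
\begin{equation}\label{eq:sym}
\E\sup_{v\in\mathcal V}\frac1n\sum_i\psi(\ip v{x^{(i)}})\le\sup_{v\in\mathcal V}\E\psi(\ip vx)+2\,\E\sup_{v\in\mathcal V}\Big\langle v,\frac1n\sum_i\epsilon_ix^{(i)}\Big\rangle .
\end{equation}
Define $\sD(v)=\E[1\wedge|\ip vx|]$, and let $\hat\sD$ be its empirical version. Both are subadditive, and both satisfy $\sD(av)\le(1\vee|a|)\sD(v)$.

\begin{lemma}\label{lem:vc}
Fix a subspace $\mathcal V\subset\R^d$ of dimension $j$, and put $u=C\sqrt{(j+1+\ln(1/\delta))/n}$. Each of the following holds with probability at least $1-\delta$.
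\begin{enumerate}
\item[(a)] $|\sD(v)-\hat\sD(v)|\le u$ for all $v\in\mathcal V$.
\item[(b)] $|\cL(W)-\hat\cL(W)|\le\iota u$ for all $W$ whose blocks lie in $\mathcal V\times\R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Affine halfspaces with normal in $\mathcal V$ have VC dimension at most $j+1$. Their indicators therefore have Rademacher complexity at most $C\sqrt{(j+1)/n}$ \cite[Section 8.3]{Ver18}. We have
\[
1\wedge|z|=\int_0^1\big(\mathbf 1\{z>b\}+\mathbf 1\{-z>b\}\big)db,\qquad\phi(z)=\int\mathbf 1\{z>b\}\phi'(b)\,db,\qquad\int\phi'\le\iota .
\]
So the functions $1\wedge|\ip v\cdot|$ obey the same bound up to a factor $2$, and the networks obey it up to a factor $2\iota$. Symmetrization, contraction for $\rho$, and McDiarmid's inequality finish the proof.
\end{proof}

\subsection{Approximating the Target Function}\label{app:approx}

Put $R=3K^2/\eps$. Let $\cG^\circ_\tau$ consist of the functions $h(Vx)$ such that $\tau\|V\|_F^2\le K^2$, $h$ is $1$-Lipschitz, and $h$ vanishes outside the ball of radius $R$. Such an $h$ satisfies $|h|\le R$. This class imposes no moment condition on $Vx$.

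\begin{lemma}\label{lem:cut}
$\inf_{\cG_\tau^\circ}J\le\inf_{\cG_\tau}J+\eps$.
\end{lemma}
\begin{proof}
Given $h(V\cdot)\in\cG_\tau$, clip $h(z)$ to the interval with endpoints $\pm(R-\|z\|)_+$. The result $h_R$ is $1$-Lipschitz and vanishes outside the ball. Moreover,
\[
|h(z)-h_R(z)|\le(K+2\|z\|-R)_+\le(K+2\|z\|)^2/(4R).
\]
At $z=Vx$, the expectation of the right side is at most $9K^2/(4R)\le\eps$.
\end{proof}

The next lemma is a quantitative form of the classical ridge representation \cite{Ito91,Bar93}.

\begin{lemma}\label{lem:approx}
There are $\iota,B_0=\Oe(1)$, with $\iota\ge8$ and $B_0\ge1$, such that the following holds. For every $1$-Lipschitz $h$ vanishing outside the ball of radius $R$, there is a random vector $(v_1,b_1,v_2,b_2)\in\R^{2k+2}$ of norm at most $B_0$ with
\[
\sup_{z\in\R^k}\Big|\E\big[\phi(\ip{v_1}z+b_1)-\phi(\ip{v_2}z+b_2)\big]-h(z)\Big|\le4\eps .
\]
\end{lemma}
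\begin{proof}
Let $h_\eps=h*\mathcal N(0,\eps^2I/k)$, so that $\|h_\eps-h\|_\infty\le\eps$. Let $v$ be uniform on $\mathbb S^{k-1}$. Fourier inversion in polar coordinates gives $h_\eps(z)=\E_vq_v(\ip vz)$, with the real functions
\[
q_v(t)=\frac{|\mathbb S^{k-1}|}{2(2\pi)^k}\int_\R|r|^{k-1}\hat h(rv)e^{-\eps^2r^2/(2k)}e^{irt}\,dr .
\]
Both $\hat h$ and $\nabla\hat h$ are bounded by $R^{k+2}$ times a constant depending on $k$. Hence the $C^1$ function $r\mapsto r|r|^{k-1}\hat h(rv)e^{-\eps^2r^2/(2k)}$ has $L^1$ and $H^1$ norms $\Oe(1)$. By Plancherel's theorem, $\|q_v'\|_\infty+\|(1+|t|)q_v'\|_2=\Oe(1)$. Cauchy--Schwarz then gives a number $A_0=\Oe(1)$, $A_0\ge4$, independent of $h$ and $v$, such that
\[
\|q_v'\|_\infty\vee\|q_v'\|_1\le A_0,\qquad\int_{|b|>b_0}|q_v'(b)|\,db\le A_0/\sqrt{b_0}\quad(b_0>0).
\]
Also $q_v(-\infty)=0$, by the Riemann--Lebesgue lemma.

Take $\iota=2A_0$, $b_0=(A_0/\eps)^2$ and $S=2\iota A_0/\eps$. Let $\bar\phi=\phi(\infty)\ge A_0$. The function $\phi/\bar\phi$ is the distribution function of a variable $Z\le\iota$ with $\E|Z|\le2\iota$. By Fubini's theorem,
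\[
\frac1{\bar\phi}\int q_v'(b)\,\phi(S(t-b))\,db=\E\,q_v(t-Z/S),
\]
which is within $2\iota A_0/S=\eps$ of $q_v(t)$. Restricting the integral to $|b|\le b_0$ changes it by at most $\eps$.

Now draw $v$, and then draw $b$ from the sub-probability density $|q_v'(b)|\mathbf 1\{|b|\le b_0\}/\bar\phi$. Use $(Sv,-Sb)$ as the first pair if $q_v'(b)>0$, and as the second pair otherwise. Set every unassigned pair to $(0,-S)$, including both pairs when no $b$ is drawn. These pairs contribute at most $\phi(-S)\le\eps$. The norm is at most $B_0=S(b_0+2)$.
\end{proof}

\subsection{Generalization Analysis}\label{app:gen}

With $\iota$ and $B_0$ from Lemma~\ref{lem:approx}, set
\[
m=\Big\lceil\frac{\iota^2}{\eps^2}\Big\rceil,\quad\lambda=\frac{\eps}{K^2B_0^2},\quad\beta=\frac{\iota^2(1+2\Lambda)}{\lambda\eps^2},\quad t=\frac{\lambda\eps^2}{\iota^3},\quad n_0=\frac{\iota^2(1+d_1+\ln(1/\delta))}{t\eps^2}.
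\]
Since $d_1\le2\Lambda$,
\begin{equation}\label{eq:noise}
\sqrt{(1+d_1)/(\lambda\beta)}\le\eps/\iota .
\end{equation}
Let $\gamma=\mathcal N(0,I_{2d+2}/(\lambda\beta))$, and define the Gibbs measure $\pi\propto e^{-m\beta\hat\cL}\gamma^{\otimes m}$. Because $|\hat\cL|\le\iota$,
\begin{equation}\label{eq:dens}
\big|\ln(d\pi/d\gamma^{\otimes m})\big|\le2\iota m\beta .
\end{equation}

\begin{lemma}\label{lem:train}
Let $f\in\cG_1^\circ$ and $n\ge n_0$. With probability at least $1-\delta$, $\E_\pi\hat\cL\le\cL(f)+\cO(\eps)$.
\end{lemma}
\begin{proof}
Write $f=h(V\cdot)$, and let $w^*=(V^\top v_1,b_1,V^\top v_2,b_2)$ with the vector of Lemma~\ref{lem:approx}. Then $\|w^*\|\le KB_0$. Add to each of its two blocks an independent $\mathcal N(0,Q/(\lambda\beta))$ vector, where $Q=\mathrm{diag}((I+\Sigma)^{-1},1)$. Call the resulting law $\nu$. By convexity of relative entropy and $Q\preceq I$,
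\[
\KL(\nu\,|\,\gamma)\le\tfrac12\lambda\beta K^2B_0^2+\ln\det(I+\Sigma)\le2\beta\eps .
\]
We have $\E\,\tilde x^\top Q\tilde x\le1+d_1$. By \eqref{eq:noise}, the added noise changes the mean prediction by at most $2\eps$ in $L^1$. Averaging $m$ independent neurons costs at most $\iota/\sqrt m\le\eps$ more. Thus $\E_{\nu^{\otimes m}}\cL\le\cL(f)+7\eps$.

The law $\nu$ does not depend on the sample. Hoeffding's inequality therefore gives $\E_{\nu^{\otimes m}}\hat\cL\le\cL(f)+\cO(\eps)$ with probability $1-\delta$. Finally, $\pi$ minimizes $\mu\mapsto\E_\mu\hat\cL+\KL(\mu\,|\,\gamma^{\otimes m})/(m\beta)$, so $\E_\pi\hat\cL\le\E_{\nu^{\otimes m}}\hat\cL+2\eps$.
\end{proof}

\begin{lemma}\label{lem:gen}
Let $n\ge n_0$. With probability at least $1-3\delta$, $\E_\pi\cL\le\E_\pi\hat\cL+\cO(\eps)$.
\end{lemma}
\begin{proof}
Let $P=P_{<t}$, extended to blocks by discarding the bias coordinate. Then $\|P\Sigma\|\le t$ and $\tr(P\Sigma)\le d_1$. Obtain $W^\circ$ from $W$ by removing from every block its component in the range of $P$.

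The remaining input directions span a space of dimension $d_\infty(t)\le d_1/t$. Lemma~\ref{lem:vc}(b) gives $|\cL(W^\circ)-\hat\cL(W^\circ)|=\cO(\eps)$ for all $W$. Let $\omega$ be a uniformly chosen block of $W\sim\pi$. Since $|\phi(a)-\phi(b)|\le\iota(1\wedge|a-b|)$,
\begin{equation}\label{eq:tail}
\E_\pi|\hat\cL(W)-\hat\cL(W^\circ)|\le2\iota\,\E\hat\sD(P\omega).
\end{equation}

Talagrand's Gaussian transport inequality \cite[Chapter 9]{BGL14} and \eqref{eq:dens} give
\[
W_2^2(\pi,\gamma^{\otimes m})\le\frac{2}{\lambda\beta}\KL(\pi\,|\,\gamma^{\otimes m})\le\frac{4\iota m}{\lambda}.
\]
Given the sample, we can thus couple $\omega$ with $\zeta\sim\mathcal N(0,I_{d+1}/(\lambda\beta))$ so that $\E\|\omega-\zeta\|^2\le2\iota/\lambda$. It follows that
\begin{equation}\label{eq:split}
\E\hat\sD(P\omega)\le\E_\zeta\hat\sD(P\zeta)+\big(1+\sqrt{2\iota/\lambda}\big)\sup_{\|v\|\le1}\hat\sD(Pv).
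\end{equation}
The first term has mean at most $\eps/\iota$ over the sample, by \eqref{eq:noise}. By Hoeffding's inequality it is at most $2\eps/\iota$ with probability $1-\delta$. By \eqref{eq:sym} and McDiarmid's inequality, with probability $1-\delta$ the supremum is at most
\[
\sqrt t+2\sqrt{d_1/n}+\sqrt{\ln(1/\delta)/n}\le4\sqrt t .
\]
Our choice of $t$ makes \eqref{eq:split} of order $\eps/\iota$, so \eqref{eq:tail} is $\cO(\eps)$. The same argument applies to $\cL$ and $\sD$, with no concentration step. The triangle inequality concludes the proof.
\end{proof}

\subsection{Convergence Analysis}\label{app:conv}

We use \cite[Theorem 1]{VW19}. Let $\pi\propto e^{-F}$ on $\R^D$, where $\|\nabla^2F\|\le H$. Suppose $\pi$ satisfies the LSI with constant $\alpha_0$, meaning that relative entropy is at most relative Fisher information divided by $2\alpha_0$. Then the laws $\mu_l$ of the unadjusted Langevin algorithm with step $\bar\eta\le\alpha_0/(4H^2)$ satisfy
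\begin{equation}\label{eq:vw}
\KL(\mu_l\,|\,\pi)\le e^{-\alpha_0\bar\eta l}\KL(\mu_0\,|\,\pi)+8\bar\eta DH^2/\alpha_0 .
\end{equation}

\begin{lemma}\label{lem:conv}
There are $\eta$ and $l_0\le(n/\delta)^3e^{\Oe(1+\Lambda)}$ such that, with probability at least $1-\delta$, $\E_{W^l}\cL(W^l)\le\E_\pi\cL+2\eps$ for all $l\ge l_0$.
\end{lemma}
\begin{proof}
We have $1+\tr\Sigma\le e^\Lambda$. By Markov's inequality, $\frac1n\sum_i\|\tilde x^{(i)}\|^2\le\bar s:=e^\Lambda/\delta$ with probability $1-\delta$. Fix such a sample. MFLA is the unadjusted Langevin algorithm for $F=m\beta\hat J_\lambda$ with step $\bar\eta=\eta/\beta$. Both $\|\nabla_W\hat y\|^2$ and $\|\nabla_W^2\hat y\|$ are at most $2\|\tilde x\|^2/m$, so we may take $H=5\beta\bar s$.

Fix a test input $x$, and project every block onto the span of $\tilde x^{(1)},\dots,\tilde x^{(n)},\tilde x$. Both $\hat\cL$ and $\hat y(x;\cdot)$ depend only on this projection. The projected iterates form the Langevin algorithm for the corresponding marginal $\pi'$ of $\pi$, in dimension at most $D=2m(n+1)$. The Holley--Stroock perturbation principle \cite[Section 5.1]{BGL14} shows that $\pi'$ satisfies the LSI with $\alpha_0=\lambda\beta e^{-2\iota m\beta}$. Choose $\bar\eta=\alpha_0\eps^2/(8\iota^2DH^2)$.

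Given $W^0$, the first projected iterate is Gaussian with covariance $2\bar\eta I$. Its mean has norm at most $\|W^0\|_F+\bar\eta\beta\sqrt{2m\bar s}\le\|W^0\|_F+\sqrt m$. Convexity of relative entropy, the formula for two Gaussians, and \eqref{eq:dens} give
\[
\KL(\mu_1\,|\,\pi')\le\Delta_1:=2\iota m\beta+\lambda\beta m(K^2+1)+D\ln\frac1{\bar\eta\lambda\beta}.
\]
Apply \eqref{eq:vw} from the first iterate. We obtain $\KL(\mu_l\,|\,\pi')\le2\eps^2/\iota^2$ for
\[
l\ge l_0:=1+\Big\lceil\frac1{\alpha_0\bar\eta}\ln\frac{\iota^2\Delta_1}{\eps^2}\Big\rceil,\qquad\text{where}\quad\frac1{\alpha_0\bar\eta}=\frac{200\,\iota^2D\bar s^2}{\lambda^2\eps^2}\,e^{4\iota m\beta}.
\]
This $l_0$ has the stated size and does not depend on $x$. By Pinsker's inequality, $\TV(\mu_l,\pi')\le\eps/\iota$. The two expected losses at $(x,y)$ therefore differ by at most $2\eps$. Integrate over $(x,y)$.
\end{proof}

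\subsection{Proof of Theorem~\ref{thm:plain} and Corollary~\ref{cor:plain}}\label{app:final}

Choose $f\in\cG_1^\circ$ within $\eps$ of the infimum, and apply Lemmas~\ref{lem:train}--\ref{lem:conv}. After undoing the scaling, we have, with probability at least $1-5\delta$,
\begin{equation}\label{eq:core}
\E_{W^l}J(\hat y(\cdot;W^l))\le\inf_{f\in\cG^\circ_\tau}J(f)+\cO(\eps)\qquad\text{for all }l\ge l_0 .
\end{equation}
Lemma~\ref{lem:cut} now gives Theorem~\ref{thm:plain}.

For Corollary~\ref{cor:plain}, take $V=LUP_{\ge\tau_\eps}$ and $h=g(\cdot/L)$. Then $\tau_\eps\|V\|_F^2\le\E\|Vx\|^2\le K^2$, and \eqref{eq:tau} gives $\E|h(Vx)-g(Ux)|\le K\eps$. Since $\sum_i\|U\theta_i\|^2=1$, we also have $\eps^2r_x^2\le\tau_\eps\le\|\Sigma\|$. Hence $\tr(\Sigma)/\tau_\eps\le\deff/\eps^2$. \qed

\medskip
To justify the remark after Corollary~\ref{cor:plain}, suppose as in \cite{MWE25} that $Lr_x\lesssim1$ and $\E g(Ux)^2\lesssim1$, and that $g$ is $L$-Lipschitz on a centered ball containing $Ux$ with probability at least $1-1/n\ge1/2$. On that ball $|g(0)|\le|g(Ux)|+L\|Ux\|$, so $|g(0)|\lesssim1$. Let $\bar g$ be $g$ composed with the projection onto the ball. It is globally $L$-Lipschitz, and Cauchy--Schwarz gives $\E|g(Ux)-\bar g(Ux)|\lesssim n^{-1/2}$. Now use $\bar g$ in the comparator above.

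\section{Proofs of Section~\ref{sec:filter}}

We again take $\tau=1$ and $R=3K^2/\eps$. For Theorem~\ref{thm:filter}, set
\begin{gather*}
\eps_0=\frac1{\lceil kR/\eps\rceil},\qquad\varkappa=\frac{\eps_0}{K^2},\qquad t_0=\frac{\eps_0^5}{K^2},\qquad t_1=2(1\vee\|\Sigma\|),\qquad s_0=\frac{t_0}{\eps_0^3},\qquad s_1=\frac{t_1}{\eps_0^3},\\
p=1+2d_\infty(t_0),\qquad\varrho=\frac{s_1\sqrt p}{\eps_0},\qquad N=\Big\lceil\frac{1+d_2(t_0)+\ln(1/\delta)}{\eps_0^4}\Big\rceil,\qquad N'=\frac N{\eps_0^2}.
\end{gather*}
Thus $C_\eps=1/t_0$. Since $d_2(t_0)\le d_2(1)/t_0^2$, the size of $N+N'$ is as claimed.

\subsection{Analysis of the Filter}

Fix $(t,s)\in\{(t_0,s_0),(t_1,s_1)\}$, and let $P=P_{<t}$. Split $G=G_{\rm h}+G_{\rm t}$, where $G_{\rm t}=X'PX^\top/\sqrt{NN'}$. The matrix $G_{\rm h}$ has rank at most $j=d_\infty(t)$. We first show that a few rows and columns account for all the large singular values of $G_{\rm t}$.

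\begin{lemma}\label{lem:bad}
Let $\mathsf b$ be the least total number of rows and columns of $G_{\rm t}$ that must be set to zero to make its norm at most $s/4$. With probability at least $1-\delta$, $\mathsf b\le81\eps_0N$.
\end{lemma}
\begin{proof}
Let $\mathcal Z=\{\frac1N\sum_ia_iPx_i:\|a\|_\infty\le1\}$ and
\[
\Gamma=\frac{\|G_{\rm t}\|_{\infty\to1}}{\sqrt{NN'}}=\sup_{v\in\mathcal Z}\frac1{N'}\sum_b|\ip v{x_b'}| .
\]
Write $\Sigma_{\rm t}=P\Sigma$. Then $\|\Sigma_{\rm t}\|\le t$ and $\tr\Sigma_{\rm t}^2\le t^2d_2(t)\le t^2N$. Conditionally on $X$, \eqref{eq:sym} gives
\[
\E[\Gamma\mid X]\le\sup_{v\in\mathcal Z}\|\Sigma_{\rm t}^{1/2}v\|+\frac2N\sum_i\E\Big[\Big|\Big\langle Px_i,\frac1{N'}\sum_b\epsilon_bx_b'\Big\rangle\Big|\ \Big|\ X\Big].
\]
The second term has mean at most $2\sqrt{\tr\Sigma_{\rm t}^2/N'}\le2t$. By duality, the first equals $\sup_{\|w\|\le1}\frac1N\sum_i|\ip w{\Sigma_{\rm t}^{1/2}x_i}|$. A second use of \eqref{eq:sym} bounds its mean by $t+2\sqrt{\tr\Sigma_{\rm t}^2/N}\le3t$. Hence $\E\Gamma\le5t$.

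Grothendieck's factorization theorem \cite{Pis12} states that every real matrix $M$ admits probability vectors $\mu',\mu$ such that, for all $a',a$,
\[
|a'^\top Ma|\le2\|M\|_{\infty\to1}\Big(\sum_b\mu_b'a_b'^2\Big)^{1/2}\Big(\sum_i\mu_ia_i^2\Big)^{1/2}.
\]
Apply it to $G_{\rm t}$, which we may assume is nonzero, and put $u=8\Gamma/s$. Remove the rows with $\mu'_b>1/(uN')$ and the columns with $\mu_i>1/(uN)$. At most $u(N+N')$ indices are removed, and the remaining matrix has norm at most $2\Gamma/u=s/4$. Therefore
\[
\E\mathsf b\le40(N+N')t/s\le80\eps_0N .
\]
Changing one input changes one row or one column, so it changes $\mathsf b$ by at most $1$. By McDiarmid's inequality, with probability $1-\delta$ we have $\mathsf b-\E\mathsf b\le\sqrt{(N+N')\ln(1/\delta)/2}\le\eps_0N$.
\end{proof}

Fix a set of $\mathsf b$ indices attaining this minimum, and call them \emph{bad} at level $t$. The algorithm does not know them, but it finds them at a constant rate.

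\begin{lemma}\label{lem:filter}
Condition on $X$ and $X'$. Let $p'\ge2j$, and run Filter$(s,p')$ on $G$, possibly after some rows and columns have been set to zero. With probability at least $1-\delta$, it takes at most $32\mathsf b+128\ln(1/\delta)+1$ steps.
\end{lemma}
\begin{proof}
Consider one step, so that $r>2j$. Write the current matrix as $M=ASB^\top+M_0$, where $S$ is diagonal with entries above $s$, $\|M_0\|\le s$, $A^\top M_0=0$ and $M_0B=0$. Let $\Pi'$ and $\Pi$ be the coordinate projections onto the bad rows and the bad columns. The matrix $M_1=(I-\Pi')M(I-\Pi)$ is within $s/4$ of a matrix of rank at most $j$. Hence
\begin{equation}\label{eq:good}
\sigma_{j+1}(M_1)\le s/4 .
\end{equation}
Put $E'=A^\top\Pi'A$ and $E=B^\top\Pi B$. Expanding the product gives
\[
A^\top M_1B=(I-E')S(I-E)+A^\top\Pi'M_0\Pi B .
\]
Let the orthonormal columns of $Y'$ and $Y$ be the eigenvectors of $E'$ and $E$ with eigenvalue at most $1/4$. Together they omit $q\le4(\tr E'+\tr E)$ eigenvectors. Since $\|\Pi'AY'\|$ and $\|\Pi BY\|$ are at most $1/2$,
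\[
Y'^\top A^\top M_1BY=D'(Y'^\top SY)D+M_2,\qquad\|M_2\|\le s/4,
\]
where $D'$ and $D$ are diagonal with entries at least $3/4$.

Suppose $q\le r-j-1$. By interlacing, $\sigma_{j+1}(Y'^\top SY)\ge\sigma_{j+1+q}(S)>s$. Then $\sigma_{j+1}(M_1)\ge9s/16-s/4>s/4$, which contradicts \eqref{eq:good}. So $q\ge r-j>r/2$, and the step selects a bad index with probability
\[
(\tr E'+\tr E)/(2r)\ge q/(8r)\ge1/16 .
\]
An index that is already zero has probability zero of being selected, so at most $\mathsf b$ steps select bad indices. For an integer $u\ge32\mathsf b$, the probability of more than $u$ steps is therefore at most $\mathbb P(\mathrm{Bin}(u,1/16)\le\mathsf b)\le e^{-u/128}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:filter}}

Let $\mathcal V$ be the range of $P_{\ge t_0}$. Its dimension is at most $d_2(t_0)\le\eps_0^4N$. Write $\hat\sD$ and $\hat\sD'$ for the empirical versions of $\sD$ on $X$ and $X'$. Let $I$ and $I'$ be the columns and rows that survive both filters and are not bad at level $t_0$. With probability $1-\cO(\delta)$, the following all hold.
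\begin{enumerate}
\item[(i)] $I$ and $I'$ omit only $\cO(\eps_0N)$ indices. This follows from Lemmas~\ref{lem:bad} and~\ref{lem:filter} at both levels, since $d_\infty(t_1)=0$.
\item[(ii)] $|\sD-\hat\sD|=\cO(\eps_0)$ on $\mathcal V$, by Lemma~\ref{lem:vc}(a).
\item[(iii)] $|\sD-\hat\sD'|=\cO(\eps_0)$ on $\mathcal V+\mathrm{span}(x_1,\dots,x_N)$. This is the same lemma applied conditionally on $X$, as the dimension is at most $2N$.
\end{enumerate}
We work on this event. From now on, $G_{\rm h}$ and $G_{\rm t}$ refer to level $t_0$.

\paragraph{Step 1: the features represent every bounded linear function.} We claim that for every $u$ with $\|u\|\le K$ there is $v\in\R^p$ with
\begin{equation}\label{eq:rep}
\|v\|\le1/\varkappa,\qquad\sD(T^\top v-u)=\cO(\eps_0).
\end{equation}
Let $u_{\rm h}=P_{\ge t_0}u$. Then $\sD(u-u_{\rm h})\le K\sqrt{t_0}\le\eps_0$. Define
\[
w=\mathop{\rm argmin}_{w\in\mathcal V}\ \frac1N\sum_{i\in I}|\ip{w-u_{\rm h}}{x_i}|+\frac\varkappa2\|w\|^2 .
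\]
Comparison with $u_{\rm h}$ shows that the minimum is at most $\varkappa K^2/2\le\eps_0$. By (i) and (ii), $\sD(w-u_{\rm h})=\cO(\eps_0)$. The optimality condition gives $w=\frac1N\sum_ia_iP_{\ge t_0}x_i$, where $a$ is supported on $I$ and $\|a\|_\infty\le1/\varkappa$.

Set $v=B^\top a/\sqrt N$, so that $\|v\|\le1/\varkappa$. Both $a$ and $BB^\top a$ are supported on surviving columns. Hence, for $b\in I'$,
\[
\sqrt{N/N'}\,\ip{x'_b}{T^\top v-w}=(GBB^\top a-G_{\rm h}a)_b=\big(\bar G(BB^\top-I_N)a+G_{\rm t}a\big)_b .
\]
We have $\|\bar G(BB^\top-I_N)\|\le s_0$, and the $I'\times I$ submatrix of $G_{\rm t}$ has norm at most $s_0/4$. Therefore
\[
\Big(\frac1{N'}\sum_{b\in I'}\ip{x_b'}{T^\top v-w}^2\Big)^{1/2}\le\frac{5s_0\|a\|}{4\sqrt N}\le\frac{5s_0}{4\varkappa}=\frac54\eps_0 .
\]
By (i) and (iii), $\sD(T^\top v-w)=\cO(\eps_0)$. Subadditivity of $\sD$ proves \eqref{eq:rep}.

\paragraph{Step 2: truncation is rare.} The first filter ensures $\|\bar G\|\le s_1$. For a surviving row $b$, the vector $Tx'_b/\sqrt{N'}$ is the $b$th row of $\bar GB$. Let $\zeta$ be standard Gaussian in $\R^p$. Since $\E[1\wedge|\zeta_1|]\ge1/2$, properties (iii) and (i) give
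\begin{align*}
\mathbb P_x(\|Tx\|>\varrho)&\le2\,\E_\zeta\sD(T^\top\zeta/\varrho)\le\frac2{N'}\sum_b\Big(1\wedge\frac{\|Tx'_b\|}{\varrho}\Big)+\cO(\eps_0)\\
&\le2\|\bar GB\|_F/\varrho+\cO(\eps_0)=\cO(\eps_0).
\end{align*}

\paragraph{Step 3: training.} Let $h(V\cdot)\in\cG^\circ_1$. Apply \eqref{eq:rep} to each row of $V$, and collect the resulting vectors in $\tilde V\in\R^{k\times p}$. Since $|h(z)-h(z')|\le2R(1\wedge\|z-z'\|)$, Steps 1 and 2 give
\[
\E_x|h(\tilde V\Phi(x))-h(Vx)|=\cO(kR\eps_0)=\cO(\eps).
\]
With $\tau'=\varkappa^2/k$ we have $\tau'\|\tilde V\|_F^2\le1$. So $h(\tilde V\cdot)$ belongs to the class $\cG^\circ_{\tau'}$ on $\R^p$.

Condition on $\Phi$, and apply \eqref{eq:core} at scale $\tau'$ to the law of $(\Phi(x),y)$. For this law $d_1(\tau')\le p$. Because $\|\Phi\|\le\varrho$, concavity of the logarithm bounds its log-determinant by
\[
p\ln\Big(1+\frac{\varrho^2}{p\tau'}\Big)=\Oe\big(p\ln(2+\|\Sigma\|)\big).
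\]
These bounds give the stated $n$, $m$ and $l$. The risk is at most $\inf_{\cG_1^\circ}J+\cO(\eps)$, and Lemma~\ref{lem:cut} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use \cite[Theorem 3.5]{Kos21}. If $f_1,f_2$ are polynomials of degree two in a standard Gaussian vector of any dimension, then
\begin{equation}\label{eq:kosov}
\TV(\mathrm{law}\,f_1,\mathrm{law}\,f_2)\le C\big(\E(f_1-f_2)^2/\mathrm{Var}\,f_2\big)^{1/4}.
\end{equation}

Scale so that $\tau=1$, and put $D=d_2(1)$. Write the test input as $\Sigma^{1/2}z$ and the training inputs as the rows of $Z\Sigma^{1/2}$, where $z\in\R^d$ and $Z\in\R^{n\times d}$ are standard Gaussian. Let
\[
A_{\rm h}=UP_{>1}\Sigma^{1/2},\qquad A_{\rm t}=UP_{\le1}\Sigma^{1/2}.
\]
Their row spaces $\mathcal H$ and $\mathcal E$ are orthogonal, and each has dimension at most $k$. Put $\mathcal R=(\mathcal H+\mathcal E)^\perp$ and $e=P_{\mathcal E}z$, where $P_{\mathcal E}$ is the orthogonal projection. The test label is $y=g(A_{\rm h}z+A_{\rm t}e)+\xi$.

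Two tuples of vectors with the same Gram matrix differ by an orthogonal map. So the law of an equivariant prediction $\hat y$ depends only on the training labels and the Gram matrix of the $n+1$ inputs. Both are determined by
\[
O=(\text{training sample},\ \Psi(z)),\qquad\Psi(z)=(Z\Sigma z,\ P_{\mathcal H}z,\ z^\top\Sigma z).
\]
The next lemma says that $O$ reveals almost nothing about $e$.

\begin{lemma}\label{lem:indep}
The total variation distance $\Delta$ between the law of $(O,e)$ and the product of its marginals is at most $C\sqrt k\,(n/D)^{1/4}$.
\end{lemma}
\begin{proof}
We may assume $D\ge C_0(n+k)$ for a large absolute constant $C_0$, since otherwise the bound is trivial. Given the training sample, let $Q_e$ be the law of $\Psi(e+\zeta)$, where $\zeta$ is standard Gaussian on $\mathcal E^\perp$. The triangle inequality gives $\Delta\le2\E\,\TV(Q_e,Q_0)$.

\emph{The inner products.} We cancel the effect of $e$ on $Z\Sigma z$ by a short shift in $\mathcal R$. Take a singular value decomposition $\Sigma P_{\mathcal R}=\sum_i\sigma_ip_iq_i^\top$ with $\sigma_i>0$, so that $q_i\in\mathcal R$. Let $F=\sum_i(1\wedge\sigma_i)p_ip_i^\top$. Interlacing gives $\sigma_i(\Sigma P_{\mathcal R})\ge\lambda_{i+2k}$, so $\tr F^2\ge D-2k\ge D/2$.

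For a unit vector $b\in\R^n$, the variable $b^\top ZF^2Z^\top b$ is a weighted sum of independent $\chi^2_1$ variables with weights at most $1$. By Bernstein's inequality, it is within $\frac14\tr F^2$ of its mean $\tr F^2$, except with probability $2e^{-cD}$. A union bound over a $1/4$-net of size $9^n$ then gives
\[
ZF^2Z^\top\succeq\tfrac12\tr(F^2)I_n\succeq(D/4)I_n
\]
with probability at least $1-2e^{-cD/2}$. On this event there is $a\in\R^d$ with $ZFa=-Z\Sigma e$ and $\|a\|\le2\|Z\Sigma e\|/\sqrt D$.

Set $r=\sum_i(1\wedge\sigma_i^{-1})\ip a{p_i}q_i\in\mathcal R$ and $v=e+r$. Then $\Sigma r=Fa$. Also $\|\Sigma e\|\le\|e\|$, because $e$ lies in the range of $P_{\le1}$. Hence
\[
Z\Sigma v=0,\qquad P_{\mathcal H}v=0,\qquad\|r\|\le\|a\|,\qquad\|v\|\vee\|\Sigma v\|\le\|e\|+\|a\| .
\]
Shifting $\zeta$ by $r$ changes its law by at most $\|r\|$ in total variation. So $Q_e$ is within $\|a\|$ of the law of $\Psi(v+\zeta)$.

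\emph{The norm.} Suppose $\|a\|\le1$. The vectors $\Psi(v+\zeta)$ and $\Psi(\zeta)$ differ only in their last coordinate, by $\Xi=2\ip{\Sigma v}\zeta+v^\top\Sigma v$. We have $\E_\zeta\Xi^2\le5(1+\|e\|)^4$.

Let $\mathcal K=\mathcal R\cap\ker(Z\Sigma)$, which has codimension at most $n+2k$. Condition on $P_{\mathcal K^\perp}\zeta$. This fixes the first two components of both vectors. Their last coordinates become quadratic polynomials in $P_{\mathcal K}\zeta$. By interlacing, the conditional variance of $\zeta^\top\Sigma\zeta$ is at least
\[
2\|P_{\mathcal K}\Sigma P_{\mathcal K}\|_F^2\ge2\sum_{i>n+2k}\lambda_i^2\ge2(D-n-2k)\ge D .
\]
Apply \eqref{eq:kosov} conditionally, and then Jensen's inequality. Together with the shift above, this gives
\[
\TV(Q_e,Q_0)\le\|a\|+C(1+\|e\|)D^{-1/4}.
\]
The inequality is trivial when $\|a\|>1$. Finally, $\E\|e\|^2\le k$ and $\E\|Z\Sigma e\|^2\le nk$, so
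\[
\Delta\le C\big(e^{-cD/2}+\sqrt{nk/D}+\sqrt kD^{-1/4}\big)\le C'\sqrt k\,(n/D)^{1/4}.\qedhere
\]
\end{proof}

By maximal coupling conditionally on $O$, there is $e'$ with the law of $e$, independent of $O$, such that $\mathbb P(e\ne e')=\Delta$. Generate $\hat y$ from $O$ with independent randomness, and take the test noise $\xi$ independent of all these variables. Put $y'=g(A_{\rm h}z+A_{\rm t}e')+\xi$.

Given $(O,\hat y)$, the variable $y'$ has the conditional law of $y$ given $P_{>1}x$, a law that depends only on $A_{\rm h}z$. Hence $\E\rho(y'-\hat y)\ge J_1^*$. By Cauchy--Schwarz,
\[
\E|y-y'|\le L\,\E\big[(\|A_{\rm t}e\|+\|A_{\rm t}e'\|)\mathbf 1\{e\neq e'\}\big]\le2K\sqrt\Delta .
\]
Thus $\E\rho(y-\hat y)\ge J^*_1-2K\sqrt\Delta$, and Lemma~\ref{lem:indep} proves the theorem. \qed

\subsection{Proofs of Corollaries~\ref{cor:opt} and~\ref{cor:ex}}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
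Let $D=n_*k^2(CK/\eps)^8$, with $C$ from Theorem~\ref{thm:lower}. If $\mathrm{rank}\,\Sigma>D$, choose $\tau$ with $d_2(\tau)=D$, which is possible by continuity. Otherwise choose $\tau$ below the least positive eigenvalue, so that $J^*_\tau$ is the Bayes risk. In both cases $d_2(\tau)\le D$, and every equivariant learner with $n_*$ samples has risk at least $J_\tau^*-\eps$. It remains to find a comparator with risk close to $J^*_\tau$.

Let $g_M$ be $g$ clipped to $[-M,M]$, where $M=K^2/\eps$. Then $\E|g(Ux)-g_M(Ux)|\le\E g(Ux)^2/(4M)\le\eps$. Put $\bar\rho(a)=\E\rho(\xi-a)$ and, for $z\in\R^k$,
\[
F_z(a)=\E\,\bar\rho'\big(a-g_M(z+UP_{\le\tau}x)\big),\qquad h(z)=\min\{a\in[-M,M]:F_z(a)\ge0\}.
\]
The function $F_z$ is continuous and nondecreasing. Since $\bar\rho'(0)=0$, we have $F_z(-M)\le0\le F_z(M)$, and so $F_z(h(z))=0$. The vectors $P_{>\tau}x$ and $P_{\le\tau}x$ are independent. By convexity, $h(UP_{>\tau}x)$ is therefore an optimal predictor of $g_M(Ux)+\xi$ from $P_{>\tau}x$. Its risk for $y$ is at most $J_\tau^*+2\eps$.

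Next, $F_{z'}(a+L\|z-z'\|)\ge F_z(a)$ for all $z,z',a$, so $h$ is $L$-Lipschitz. Taking $V=LUP_{>\tau}$ and the link $h(\cdot/L)$ shows that this predictor lies in $\cG_\tau$, with $K$ replaced by $M$. Apply Theorem~\ref{thm:filter} and rescale $\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
In the spiked model the eigenvalues are $1$ and $(1+a)^{-1}$, and $r_x^2=(1+a\|U\theta\|^2)/(1+a)$. If $\gamma_2>2\gamma_1$, the share of $r_x^2$ outside the spike tends to $0$. So $\tau_\eps=1$ for large $d$.

In the power-law model with $\alpha+\gamma>1$, we have $r_x^2\asymp\lambda_1/H_\gamma$, and the share of the $i$th direction has order $i^{-\alpha-\gamma}$. This sequence is summable, so $\tau_\eps\asymp\lambda_1$.

In both cases $p$ and $\|\Sigma\|/\tau_\eps$ are bounded. The table follows by summing over the eigenvalues, and the upper bounds follow from Theorem~\ref{thm:filter} and Corollary~\ref{cor:plain}. For the lower bound, apply Theorem~\ref{thm:lower} with $\tau=\lambda_1$. There $d_2(\lambda_1)\asymp d_2(\tau_\eps)$, and $J_\tau^*$ is the infimum of the risk over constant predictors.

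In the opposite regimes, let $n=o(d)$. Take $\tau=(1+a)^{-1}$ in the spiked model and $\tau=\lambda_{\lceil\sqrt{nd}\rceil}$ in the power-law model. In both cases $n/d_2(\tau)\to0$ and $\E\|UP_{>\tau}x\|^2/r_x^2\to0$. Thus $y$ is within $o(1)$ in $L^1$ of $g(UP_{\le\tau}x)+\xi$, which is independent of $P_{>\tau}x$. It follows that $J^*_\tau$ is within $o(1)$ of the best constant risk, and Theorem~\ref{thm:lower} applies.
\end{proof}

\end{document}
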